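# A short proof of the convergence rate of constant-weight descent direction combination in radar-communication waveform design

Claude

*Autonomous unpublished manuscript*

**Keywords:** Transmit waveform design; Descent direction combination; Amsgrad; Convergence rate

## Abstract

We revisit the convergence rate that Zhao, Zhou, and Shi obtained for DDCAS, a waveform synthesis algorithm that mixes gradient and Amsgrad updates. Their theorem gives $\min_{t\le T}\|\mathbf G_t\|_F^2=\mathcal O(\log T/\sqrt T)$ for the gradients $\mathbf G_t$. It assumes a constant combination weight, step sizes $\alpha/\sqrt t$, bounded gradients, a first gradient with no zero entry, and a Lipschitz continuous gradient. We give a short, self-contained proof with explicit constants. Squaring the momentum recursion handles the momentum in one step and leaves no error term, after which the usual argument for gradient descent applies. Under the same assumptions, a few more lines improve the rate to $o(1/\sqrt T)$.

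## 1. Introduction

A dual-function radar-communication (DFRC) transmitter uses one waveform to illuminate targets and to deliver messages. Designing this waveform under a constant modulus constraint is a nonconvex problem. Zhao, Zhou, and Shi [1] remove the constraint by a change of variable and apply an algorithm called Descent Direction Combination with Adaptive Step (DDCAS), which mixes the negative gradient with the Amsgrad direction [2]. Their main quantitative result [1, Theorem 4] is an $\mathcal O(\log T/\sqrt T)$ rate for a constant weight and square-root-decaying steps, under boundedness and smoothness assumptions.

The obstacle to proving such a rate is the momentum, which need not be a descent direction at a given iteration. This paper shows by one line of algebra that it is a descent direction in total over the iterations, whatever the gradients are.

### 1.1. Related works

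**Comparison with the Gradient.** The proof in [1] is placed in a supplementary document that we have not seen, so we compare with published analyses of Amsgrad and its relatives. Chen et al. [3], one of the sources of the assumptions in [1], prove the same rate for Amsgrad. They introduce auxiliary iterates and estimate the oscillation of the effective step sizes. Alacaoglu et al. [4] replace the auxiliary iterates by a decomposition lemma, whose remainder terms must still be bounded. Défossez et al. [5] treat Adam and Adagrad by unrolling the momentum and comparing gradients at different iterates. Guo et al. [6] control the distance from the momentum to the current gradient by a recursion. Zhu and Huang [7, Lemma 3] bound this distance, in the deterministic case, by a weighted sum of past step lengths. Each route produces error terms that have to be estimated and absorbed. The analyses in [3–6] also allow stochastic gradients, which neither [1] nor this paper considers.

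**Energy Arguments.** The closest earlier work is that of Barakat and Bianchi [8], who add a weighted square of the momentum to the objective to form a Lyapunov function. Their key lemma measures its decrease through the momentum and the momentum error, and it contains a free parameter. Their rate then requires a choice of that parameter, a cap on the effective step size, and a further step to recover the gradient. The idea of telescoping the weighted squared momentum is theirs, and we use it with a different coefficient. In the language of control, our lemma says that a first-order averaging filter is passive. This is a classical notion [9], which Moalemi and Forbes [10] apply to momentum methods with constant parameters.

### 1.2. Contribution

This paper makes three contributions.

1. We replace the treatments of momentum described above by one exact identity (Lemma 1). It yields the squared gradient directly and does not involve the objective. The rate then needs no auxiliary iterates, momentum error estimate, comparison of gradients at different points, free parameter, or step size cap.
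2. We deduce [1, Theorem 4] with explicit constants (Theorem 2), for every constant weight in $[0,1]$, every $\alpha>0$, and all momentum parameters in $[0,1)$. We keep the gradient bounds of [1] and need smoothness only between consecutive iterates.
3. Under the same assumptions, we remove the logarithmic factor (Corollary 3).

Like [1, Theorem 4], these results concern prescribed step sizes and a constant weight. The line search and the data-dependent weights of [1] are outside their scope.

### 1.3. Notation

Matrices are written in bold capitals, and $\|\cdot\|_F$ is the Frobenius norm. Gradients are taken with respect to $\langle\mathbf X,\mathbf Y\rangle=\mathrm{Re}[\mathrm{Tr}(\mathbf X^H\mathbf Y)]$. A superscript $*$ denotes complex conjugation. Moduli, squares, roots, quotients, and maxima of matrices act entry by entry.

## 2. Problem statement

Let $\mathbf X\in\mathbb C^{M\times N}$ hold $N$ samples for each of $M$ antennas. With steering vector $\mathbf a(\theta)$, the power sent in direction $\theta$ is $P(\theta)=\|\mathbf a^H(\theta)\mathbf X\|_2^2$. Given a desired beampattern $P_d$, communication directions $\phi_j$, power levels $\Delta_j>0$, and a weight $\tau>0$, problem (6) of [1] is to minimize

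$$
f(\mathbf Y)=\min_{q\in\mathbb R}\frac1I\sum_{i=1}^I\big(qP_d(\theta_i)-P(\theta_i)\big)^2+\frac{\tau}{J}\sum_{j=1}^J\big(\log P(\phi_j)-\log\Delta_j\big)^2,
\tag{1}
$$

where

$$
\mathbf X=\frac1{\sqrt{MN}}\frac{\mathbf Y}{|\mathbf Y|+\epsilon}.
$$

The objective is defined where all $P(\phi_j)$ are positive. We allow any smoothing parameter $\epsilon\ge0$, excluding matrices $\mathbf Y$ with a zero entry when $\epsilon=0$. Beyond the assumptions in Section 4, the proofs use only the fact that $f\ge0$.

## 3. Descent direction combination

Fix $\beta_1,\beta_2\in[0,1)$, $w\in[0,1]$, and $\alpha>0$. Put $\alpha_t=\alpha/\sqrt t$ and $\mathbf G_t=\nabla f(\mathbf Y_t)$. Starting from $\mathbf Y_1$ and $\mathbf M_0=\mathbf V_0=\hat{\mathbf V}_0=\mathbf 0$, constant-weight DDCAS computes

$$
\begin{aligned}
\mathbf M_t&=\beta_1\mathbf M_{t-1}+(1-\beta_1)\mathbf G_t,\\
\mathbf V_t&=\beta_2\mathbf V_{t-1}+(1-\beta_2)|\mathbf G_t|^2,\\
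\hat{\mathbf V}_t&=\max\big(\hat{\mathbf V}_{t-1},\,\mathbf V_t/(1-\beta_2^t)\big),
\end{aligned}
\tag{2}
$$

and then moves to

$$
\mathbf Y_{t+1}=\mathbf Y_t-\mathbf D_t,\qquad
\mathbf D_t=w\alpha_t\mathbf G_t+(1-w)\alpha_t\frac{\mathbf M_t}{(1-\beta_1^t)\sqrt{\hat{\mathbf V}_t}}.
\tag{3}
$$

Giving the two directions different base step sizes amounts to changing $w$ and $\alpha$, so that case is included.

## 4. Convergence analysis

We assume that there are positive constants $G$, $c$, and $L$ with the following properties.

- **(A1) Upper gradient bound.** Every entry of every $\mathbf G_t$ has modulus at most $G$.
- **(A2) Lower bound at the start.** Every entry of $\mathbf G_1$ has modulus at least $c$.
- **(A3) Smoothness along the iterates.** For every $t\ge1$,

$$
f(\mathbf Y_{t+1})\le f(\mathbf Y_t)-\langle\mathbf G_t,\mathbf D_t\rangle+\frac L2\|\mathbf D_t\|_F^2.
$$

Assumptions (A1) and (A2) are those of [1]. There, the inequality in (A3) is assumed for all pairs of points. The weaker form matters for (1): when $\epsilon>0$, the logarithmic loss is unbounded near $\mathbf Y=\mathbf 0$, so no global quadratic upper bound exists.

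### 4.1. The rate theorem

The momentum enters through the following lemma, which holds for arbitrary sequences.

**Lemma 1.** *Let $\beta\in[0,1)$ and $g_1,\dots,g_T\in\mathbb C$. Set $m_0=0$ and $m_t=\beta m_{t-1}+(1-\beta)g_t$. If $p_1\ge\dots\ge p_T\ge0$, then*

$$
\sum_{t=1}^Tp_t\,\mathrm{Re}[g_t^*m_t]\ \ge\ \frac{1-\beta}2\sum_{t=1}^Tp_t|g_t|^2+\frac{1+\beta}2\sum_{t=1}^Tp_t|m_t|^2.
\tag{4}
$$

**Proof.** Square the recursion and sum; see Appendix A. □

To state the rate, define

$$
\kappa=w+\frac{(1-w)(1-\beta_1)}{2G}>0,\qquad K=wG+\frac{(1-w)G}{c}.
$$

**Theorem 2.** *Under (A1)–(A3), the iteration (2)–(3) with constant weight $w$ and steps $\alpha_t=\alpha/\sqrt t$ satisfies, for every $T\ge1$,*

$$
\min_{1\le t\le T}\|\mathbf G_t\|_F^2\ \le\ \frac{2f(\mathbf Y_1)+LMNK^2\alpha^2(1+\log T)}{2\kappa\alpha\sqrt T}.
\tag{5}
$$

*In particular, the left side is $\mathcal O(\log T/\sqrt T)$.*

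**Proof.** Apply Lemma 1 to each entry and sum (A3); see Appendix B. □

**Remark (the limit $\epsilon\to0$).** The theorem in [1] is stated for $\epsilon\to0$. Bound (5) holds for each $\epsilon\ge0$ for which the assumptions hold, including $\epsilon=0$. It depends on $\epsilon$ only through the assumed constants and $f(\mathbf Y_1)$. As $\epsilon\to0$, the value $f(\mathbf Y_1)$ converges to its value at $\epsilon=0$ whenever the latter is defined. This is almost surely the case for the Gaussian initialization in [1]. With the constants in (A1)–(A3) fixed, the rate is then uniform for all small $\epsilon$.

### 4.2. Removal of the logarithmic factor

Theorem 2 does not use the last sum in (4). That sum can absorb the curvature term in (A3) once the steps are small, as the corresponding term does in [8]. Define

$$
b=\max\Big\{1,\frac1{(1-\beta_1)c}\Big\},\qquad t_0=\big\lceil(2L\alpha b)^2\big\rceil.
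$$

**Corollary 3.** *Under the assumptions of Theorem 2,*

$$
\sum_{t=1}^\infty\alpha_t\|\mathbf G_t\|_F^2\ \le\ C:=\frac{2f(\mathbf Y_1)+LMNK^2\alpha^2(1+\log t_0)}{\kappa}.
\tag{6}
$$

*Consequently, $\min_{t\le T}\|\mathbf G_t\|_F^2$ is at most $C/(\alpha\sqrt T)$ for all $T\ge1$, and it is $o(1/\sqrt T)$ as $T\to\infty$.*

**Proof.** See Appendix C. □

## 5. Conclusion

We have reproved the convergence rate of DDCAS with a constant weight and square-root-decaying steps, under the gradient bounds of [1] and smoothness along the iterates. The effective Amsgrad step sizes never increase, so the squared momentum recursion telescopes and the analysis reduces to that of gradient descent. Under the same assumptions, the same inequality has given the sharper rate $o(1/\sqrt T)$.

## Appendix A. Proof of Lemma 1

Taking the squared modulus of $m_t-(1-\beta)g_t=\beta m_{t-1}$ gives

$$
2(1-\beta)\,\mathrm{Re}[g_t^*m_t]=(1-\beta)^2|g_t|^2+|m_t|^2-\beta^2|m_{t-1}|^2.
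$$

Multiply by $p_t$ and sum over $t$. Since $m_0=0$ and the weights are nonnegative and nonincreasing, $\sum_{t=1}^T p_t|m_{t-1}|^2\le\sum_{t=1}^T p_t|m_t|^2$. Dividing by $2(1-\beta)$ yields (4). □

## Appendix B. Proof of Theorem 2

Fix one matrix position, and write $g_t,m_t,v_t,\hat v_t,d_t$ for the corresponding entries of $\mathbf G_t,\mathbf M_t,\mathbf V_t,\hat{\mathbf V}_t,\mathbf D_t$. By (A1) and induction in (2), $|m_t|\le(1-\beta_1^t)G$ and $v_t\le(1-\beta_2^t)G^2$. The sequence $\hat v_t$ is nondecreasing and starts at $\hat v_1=|g_1|^2\ge c^2$, so $c\le\sqrt{\hat v_t}\le G$. By (3),

$$
d_t=w\alpha_tg_t+p_tm_t,\qquad p_t=\frac{(1-w)\alpha_t}{(1-\beta_1^t)\sqrt{\hat v_t}}.
$$

Hence $|d_t|\le K\alpha_t$ and $p_t\ge(1-w)\alpha_t/G$. The numerator of $p_t$ is nonincreasing and its denominator is nondecreasing, so Lemma 1 applies and gives

$$
\sum_{t=1}^T\mathrm{Re}[g_t^*d_t]\ \ge\ \kappa\sum_{t=1}^T\alpha_t|g_t|^2+\frac12\sum_{t=1}^Tp_t|m_t|^2.
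\tag{7}
$$

Drop the last sum and add over the $MN$ positions. Summing (A3) over $t$ and using $f\ge0$, we obtain

$$
\kappa\sum_{t=1}^T\alpha_t\|\mathbf G_t\|_F^2
\ \le\ \sum_{t=1}^T\langle\mathbf G_t,\mathbf D_t\rangle
\ \le\ f(\mathbf Y_1)+\frac L2MNK^2\sum_{t=1}^T\alpha_t^2.
$$

Now (5) follows from $\sum_{t=1}^T\alpha_t\ge\alpha\sqrt T$ and $\sum_{t=1}^T\alpha_t^2\le\alpha^2(1+\log T)$. □

## Appendix C. Proof of Corollary 3

We keep the notation of Appendix B. For $t>t_0$, both $w\alpha_t$ and $p_t$ are at most $b\alpha_t\le1/(2L)$. Since $w\le\kappa$,

$$
\frac L2|d_t|^2\le Lw^2\alpha_t^2|g_t|^2+Lp_t^2|m_t|^2\le\frac\kappa2\alpha_t|g_t|^2+\frac12p_t|m_t|^2.
$$

For $t\le t_0$, we use $|d_t|^2\le K^2\alpha^2/t$ instead. Combining these bounds with (7) gives

$$
\sum_{t=1}^T\Big(\mathrm{Re}[g_t^*d_t]-\frac L2|d_t|^2\Big)\ \ge\ \frac\kappa2\sum_{t=1}^T\alpha_t|g_t|^2-\frac L2K^2\alpha^2(1+\log t_0).
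$$

After adding over all positions, the left side is at most $f(\mathbf Y_1)$ by (A3) and $f\ge0$. Letting $T\to\infty$ proves (6).

The bound $C/(\alpha\sqrt T)$ follows from $\sum_{t=1}^T\alpha_t\ge\alpha\sqrt T$. Finally,

$$
\frac{\alpha\sqrt T}2\min_{t\le T}\|\mathbf G_t\|_F^2\ \le\sum_{T/2<t\le T}\alpha_t\|\mathbf G_t\|_F^2,
$$

and the right side tends to zero because the series in (6) converges. □
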